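# COLUMN SPLITTING FOR BASIS PURSUIT: A SHARP 7/3 LIMIT ON THE ASYMPTOTIC SPEED-UP OF LINEARIZED ADMM WITH SUPPORT-BLIND PARTITIONS OF GAUSSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wang and He proposed to solve Basis Pursuit by splitting the columns of the sensing matrix into two blocks and applying ADMM, either exactly (R-ADMM) or in linearized form (LR-ADMM). We determine how much this can improve the asymptotic convergence rate, for a fixed penalty and a unique solution, in the worst case over starting points. For large Gaussian matrices with proportional dimensions and sparsity, LR-ADMM with the proposed range of step sizes is, with high probability, less than $7/3$ times as fast as the unsplit linearized method. This holds for every rule that chooses the partition without information on the support. The constant is approached on very wide matrices by the block ratio $3:4$, while the ratio $1:1$ stays below $16/7$. For R-ADMM with a fixed partition we find the limiting rate, which is slowest when the support is divided equally. The analysis does not assume that the limit is strictly complementary. We prove that R-ADMM, the unsplit method and, under an extra step-size condition, LR-ADMM identify the exact support in finitely many iterations from every starting point.

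**Keywords.** Basis pursuit; ADMM; lower bound; support identification; random matrices.

**2020 Mathematics Subject Classification.** 90C25, 65K05, 60B20.

## 1. INTRODUCTION

Compressed sensing recovers a sparse vector from a small number of linear measurements. Its standard convex model is Basis Pursuit [6]:

$$\min_{u\in\mathbb R^n}\{\|u\|_1\mid Cu=b\},\qquad C\in\mathbb R^{m\times n}.\tag{BP}$$

Any partition $C=(A,B)$, $u=(x,y)$ turns (BP) into the two-block problem

$$\min_{x\in\mathbb R^{n_1},\,y\in\mathbb R^{n_2}}\{\|x\|_1+\|y\|_1\mid Ax+By=b\}.\tag{1.1}$$

Wu, Wang and He [19] apply the Alternating Direction Method of Multipliers (ADMM) to (1.1); see [18] for earlier experiments with column blocks. They obtain an exact scheme, R-ADMM, and a linearized scheme, LR-ADMM. An iteration of LR-ADMM costs the same as one of the linearized augmented Lagrangian method (L-ALM), which does not split the columns. The authors give $\mathscr O(1/k)$ bounds, report numerical gains, and recommend blocks of equal size. There are exponentially many partitions, so one may ask how much more a well-chosen one could gain.

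An answer requires exact rates. Demanet and Zhang [8] expressed the eventual linear rate of Douglas–Rachford splitting on (BP) through a principal angle; see also [2, 4, 14]. Their exact rate assumes that the limit of the iteration is strictly complementary. A sparse solution typically has a whole polytope of multipliers, so this is an assumption on the run as well as on the data. When it fails, Demanet and Zhang give a weaker bound in one case and leave open the case of a support that changes infinitely often [8, Section 2.5]. Later results without strict complementarity confine the support of the iterates between two sets [10], or bound the rate through a Hoffman constant [15].

In this paper the penalty is fixed and the solution of (BP) is unique. We prove the following.

* For every such instance and every starting point, L-ALM and R-ADMM reach the exact support in finite time. So does LR-ADMM under a step-size condition (H), which cannot be omitted. This gives exact worst-case rates (Theorem 3.1) and rules out the case left open in [8].
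* For L-ALM, and for LR-ADMM under (H), a prescribed starting point such as zero attains the worst-case rate for almost every matrix. Here the sparsity is at most $m-2$ and each block has a column outside the support (Theorem 3.2).
* On large Gaussian matrices, no support-blind partition and no step sizes allowed in [19] make LR-ADMM $7/3$ times as fast as L-ALM in worst-case asymptotic rate. The constant is sharp (Theorem 4.1). Theorem 4.2 gives the corresponding limit for R-ADMM.

Section 2 recalls the methods. Section 3 determines their convergence factors, and Section 4 compares these on Gaussian matrices. Section 5 concludes, and the proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\sigma_{\min}$ for the least singular value. The columns of $C$ are $c_j$, and $G=C^\top C$. For an index set $T$, the matrices $C_T,A_T,B_T$ consist of the columns of $C,A,B$ whose indices lie in $T$. Double subscripts denote submatrices.

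## 2. REVIEW OF THE SPLITTING METHODS FOR (BP)

### 2.1. A common form of the three methods

Fix $\beta>0$ and let $\operatorname{shrink}(v,t)=\operatorname{sign}(v)\max\{|v|-t,0\}$. LR-ADMM is

$$\begin{cases}
x^{k+1}=\operatorname{shrink}\big(x^k-\eta_1A^\top(Ax^k+By^k-b-\lambda^k/\beta),\ \eta_1/\beta\big),\\
y^{k+1}=\operatorname{shrink}\big(y^k-\eta_2B^\top(Ax^{k+1}+By^k-b-\lambda^k/\beta),\ \eta_2/\beta\big),\\
\lambda^{k+1}=\lambda^k-\beta(Cu^{k+1}-b).
\end{cases}\tag{2.1}$$

In the notation of [19], $\eta_1=\gamma_1$ and $\eta_2=\tau\gamma_2$. We always assume the range allowed there:

$$0<\eta_1\|A\|^2\le1,\qquad0<\eta_2\|B\|^2<4/3.\tag{2.2}$$

L-ALM is (2.1) with $A=C$, no second block, and $\eta_1=1/\|C\|^2$. R-ADMM minimizes the augmented Lagrangian of (1.1) exactly in $x$, then in $y$, and uses the same multiplier update.

For all three methods, the optimality conditions of the subproblems read

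$$\xi^{k+1}:=C^\top\lambda^k-\beta C^\top(Cu^k-b)-\beta N(u^{k+1}-u^k)\in\partial\|u^{k+1}\|_1,\qquad N=\begin{pmatrix}D_1&0\\B^\top A&D_2\end{pmatrix}.\tag{2.3}$$

Here $D_i=I/\eta_i$ for the linearized methods, and $(D_1,D_2)=(A^\top A,B^\top B)$ for R-ADMM.

### 2.2. Known facts

Let $u^*\ne0$ be the unique solution of (BP), with support $S$ of size $s$. A *multiplier* is a vector $\lambda$ with $C^\top\lambda\in\partial\|u^*\|_1$. Uniqueness implies that $C_S$ is injective and that some multiplier $\lambda^*$ satisfies $|c_j^\top\lambda^*|<1$ for all $j\notin S$ [21].

For each method and each starting point, $u^k\to u^*$ and $\lambda^k$ converges to a multiplier $\lambda^\infty$.

For LR-ADMM this is [19, Theorem A.2], and L-ALM follows by taking a zero second block. When $\eta_1\|A\|^2=1$, the metric used there for $x$ is only semidefinite, but the multiplier update supplies the missing control of $Ax^k$. For R-ADMM, the multipliers converge to a dual solution and the objective values converge to the optimum [5]. Coercivity and uniqueness then give $u^k\to u^*$.

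## 3. EXACT CONVERGENCE FACTORS FOR (BP)

Put $e^k=u^k-u^*$. The *convergence factor* of a run is

$$r=\limsup_{k\to\infty}\|e^k\|^{1/k}.$$

Subtracting two consecutive instances of (2.3) gives, for $k\ge1$,

$$N(e^{k+1}-2e^k+e^{k-1})+G(2e^k-e^{k-1})=(\xi^k-\xi^{k+1})/\beta.\tag{3.1}$$

The matrix $N_{SS}$ is block triangular and invertible. If $u^{k-1},u^k,u^{k+1}$ all have the sign vector of $u^*$, the rows $S$ of (3.1) become

$$\begin{pmatrix}e_S^{k+1}\\e_S^k\end{pmatrix}=M\begin{pmatrix}e_S^k\\e_S^{k-1}\end{pmatrix},\qquad M=\begin{pmatrix}2Q&-Q\\I&0\end{pmatrix},\qquad Q=I-N_{SS}^{-1}G_{SS}.\tag{3.2}$$

Define $r_\star=\rho(M)$, which does not depend on $\beta$. By Lemma A.1, its value for L-ALM is

$$r_0=\sqrt{1-\sigma_{\min}^2(C_S)/\|C\|^2}.$$

For R-ADMM it is the cosine of the smallest principal angle between the ranges of $A_S$ and $B_S$, and it is zero if $S$ lies in one block.

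### 3.1. The worst case over starting points

For LR-ADMM we will use the condition

$$\eta_2\|B_T\|^2\le1\quad\text{for every multiplier }\lambda,\text{ where }T=\{j:|c_j^\top\lambda|=1\}.\tag{H}$$

It holds whenever $\eta_2\|B\|^2\le1$. For sufficiently wide Gaussian blocks it holds with high probability throughout (2.2); see the proof of Corollary 4.1.

**Theorem 3.1.** *Suppose that (BP) has a unique solution $u^*\neq0$. For every partition, every $\beta>0$ and each of the three methods, the following hold.*

(i) *Almost every starting point in some nonempty open set gives $r=r_\star$.*

(ii) *Every starting point gives $r\le\max\{r_\star,1/3\}$.*

(iii) *For L-ALM, for R-ADMM, and for LR-ADMM under (H), every run satisfies $\operatorname{sign}(u^k)=\operatorname{sign}(u^*)$ for all large $k$, and $r\le r_\star$.*

*Proof.* See Appendix A. □

Thus $r_\star$ is always a lower bound on the worst-case factor. It equals that factor in the cases of (iii), and whenever $r_\star\ge1/3$.

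**Remark 3.1.** Condition (H) cannot be dropped, and the constant $1/3$ is sharp. Take $C=I_2$, $b=(1,0)^\top$, one column per block, $\beta=\eta_1=1$ and $\eta_2\in(1,4/3)$. Then $r_\star=0$. Put $q=1-\eta_2$ and $\zeta=q+\sqrt{q^2-q}$. The sequence

$$u^k=(1,\zeta^k),\qquad\lambda^k=\big(1,\ 1+\zeta^{k+1}/(1-\zeta)\big)$$

satisfies (2.1), because $\zeta^2-2q\zeta+q=0$. It never has the correct support, and its factor $\zeta$ tends to $1/3$ as $\eta_2\to4/3$.

**Remark 3.2.** The soft-thresholded points of the Douglas–Rachford iteration in [8] form a run of L-ALM for (BP) with orthonormalized rows. By (iii), they eventually have exactly the support of $u^*$. Hence Cases II and III of [8, Section 2.5] never occur.

### 3.2. A prescribed starting point

A practical starting point might conceivably avoid the slowest mode. The next result excludes this for almost every matrix.

**Theorem 3.2.** *Fix $u^*$ with $1\le s\le m-2$, a penalty $\beta>0$, a starting point $(u^0,\lambda^0)$, and numbers $\tau_1\in(0,1]$, $\tau_2\in(0,4/3)$. Fix a partition in which each block has an index outside $S$. Put $b=Cu^*$, $\eta_1=\tau_1/\|A\|^2$ and $\eta_2=\tau_2/\|B\|^2$.*

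*For Lebesgue-almost every $C$ such that $u^*$ is the unique solution of (BP), the run of L-ALM has $r=r_0$. If (H) also holds, the run of LR-ADMM has $r=r_\star$.*

*Proof.* See Appendix A. □

## 4. LIMITS OF THE SPLITTING ON GAUSSIAN MATRICES

Let $C$ have independent $\mathcal N(0,1/m)$ entries, let $u^*$ be independent of $C$, and put $b=Cu^*$. We let $m\to\infty$ with

$$n/m\to\nu\in(1,\infty),\qquad s/m\to\alpha\in(0,1).$$

"With high probability" (w.h.p.) means with probability tending to one. The numbers $r_\star$ and $r_0$ are defined almost surely, and Section 3 applies when $u^*$ is the unique solution. This holds w.h.p. when $\alpha$ is below the Donoho–Tanner threshold for $\nu$, which is positive [9].

Put $\sigma=1-\sqrt\alpha$ and $L=(1+\sqrt\nu)^2$. Then $1-r_0^2\to\sigma^2/L$ in probability [1].

For a partition into two nonempty blocks, let $t=n_1/n$, and let $\hat t$ be the fraction of $S$ in the first block. A rule for choosing the partition is *support-blind* if $\hat t-t\to0$ in probability. For example, if $S$ is uniformly random, every rule that uses only $C$ is support-blind, whatever its computational cost. Indeed, given $C$, the variable $\hat t$ has mean $t$ and variance at most $1/(4s)$.

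### 4.1. Sensitivity to the block sizes

Define the *speed-up* of LR-ADMM over L-ALM by

$$\Sigma=\log r_\star/\log r_0.$$

It compares the numbers of iterations that the two factors require per digit of accuracy.

**Theorem 4.1.** *Consider LR-ADMM in the Gaussian model above.*

(i) *For every $\varepsilon>0$, w.h.p. all partitions and all step sizes (2.2) simultaneously satisfy*

$$(1-r_\star^2)\left(\ell-\frac{1-\sigma^2}{2(1+r_\star)}\right)\le\sigma^2+\varepsilon,\tag{4.1}$$

*where $\ell=\hat t\,(1+\sqrt{t\nu})^2+\tfrac34(1-\hat t)\big(1+\sqrt{(1-t)\nu}\big)^2$.*

(ii) *For every support-blind rule and every choice of step sizes (2.2), w.h.p. $\Sigma<7/3$. If also $t\to1/2$, then w.h.p. $\Sigma<16/7$. For any rule with $t\to1/2$, even one that uses $S$, w.h.p. $\Sigma<8/3$.*

(iii) *There is an absolute constant $c_0$ with the following properties for $\nu\ge50$. Let $\tau\in[1,4/3)$, let $A$ consist of the first $\lfloor n/(1+\tau)\rfloor$ columns, and take $\eta_1=1/\|A\|^2$, $\eta_2=\tau/\|B\|^2$. Then w.h.p.*

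$$\Sigma\ge1+\tau-c_0\nu^{-1/2}.$$

*Conversely, every support-blind rule with step sizes (2.2) satisfies w.h.p.*

$$\Sigma\le\frac1{t^2+\frac34(1-t)^2}+c_0\nu^{-1/2}.$$

*Proof.* See Appendix B. □

Letting $\nu\to\infty$ and $\tau\to4/3$ shows that $7/3$ is sharp. Among support-blind rules, only the ratio $n_1:n_2=3:4$ attains it in this limit. The bounds in (ii) also give $r_\star>r_0^{8/3}>1/3$ w.h.p. By Theorem 3.1, $\Sigma$ then compares the true worst-case factors.

**Corollary 4.1.** *Choose $\beta$, the starting point and $\tau_1,\tau_2$ as in Theorem 3.2, independently of $C$. W.h.p., if $u^*$ is the unique solution, then the run of L-ALM has factor $r_0$. The run of LR-ADMM has factor $r_\star$ for every partition whose blocks each contain an index outside $S$, provided that either $\tau_2\le1$, or $\nu\ge50$ and $n_2\ge n/2$.*

*Proof.* See Appendix B. □

For R-ADMM, define

$$g(t)=\sqrt{t\alpha\,\big(1-(1-t)\alpha\big)}+\sqrt{(1-t)\alpha\,(1-t\alpha)}.$$

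**Theorem 4.2.** *Consider R-ADMM in the Gaussian model. For every $\varepsilon>0$, w.h.p. all partitions with $\varepsilon\le\hat t\le1-\varepsilon$ satisfy $r_\star\ge g(\hat t)-\varepsilon$. If the partition is independent of $C$ and $\hat t\to t_0\in(0,1)$, then $r_\star\to g(t_0)$ in probability. The function $g$ has its unique maximum at $1/2$, where it equals $\sqrt{\alpha(2-\alpha)}$.*

*Proof.* See Appendix B. □

**Remark 4.1.** Some restriction on the partition is necessary in Theorem 4.1(ii). For $A=C_S$ and $\eta_1=1/\|A\|^2$, we have $1-r_\star^2\to\sigma^2/(1+\sqrt\alpha)^2$. The speed-up is then of order $\nu$.

### 4.2. Comparison with the reported experiments

The tables of [19] use $\nu=2$ and nominal sparsity $\alpha=5/32$. For these values $\sigma^2\approx0.3657$ and $r_0\approx0.9681$. By (B.2) below, a support-blind rule has $\ell>3.30$ w.h.p. Inequality (4.1) first gives $r_\star>0.93$. Substituting this back gives $r_\star>0.939$, and hence

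$$\Sigma<1.95\quad\text{w.h.p.}$$

In the last rows of [19, Tables 1 and 2], four more digits cost L-ALM about 361 iterations and LR-ADMM about 236, a ratio of $1.53$. This comparison is only indicative, since those runs use a varying penalty and $\tau=4/3$.

For R-ADMM, Theorem 4.2 gives the factor $0.537$ for equal blocks and smaller factors for unequal blocks. The preference for equal blocks in [19, Section 4.1] was observed with a truncated inner solver. It is therefore not explained by the asymptotic rate of the exact method.

## 5. CONCLUSION

On large Gaussian instances, with a fixed penalty and the step sizes of [19], support-blind splitting improves the worst-case asymptotic rate of the linearized method by a factor below $7/3$. This constant cannot be lowered. A larger gain needs information on the support or a change of algorithm.

The lower bounds always hold on a set of starting points of positive measure. We have proved them for a prescribed starting point only under the hypotheses of Theorem 3.2. That extension remains open for R-ADMM, and for LR-ADMM without (H).

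## APPENDIX A. PROOFS OF THEOREMS 3.1 AND 3.2

We first describe the spectrum of $M$.

**Lemma A.1.** *The eigenvalues of $Q$ are real and lie in $(-1/3,1)$. We have $r_\star<1$, and $r_\star^2\ge q$ for each eigenvalue $q$ of $Q$. For L-ALM, for R-ADMM, and for LR-ADMM with $\eta_2\|B_S\|^2\le1$, the number $r_\star^2$ is the largest eigenvalue of $Q$. The formulas for $r_\star$ stated after (3.2) hold.*

*Proof.* Restrict $D_1,D_2$ to the indices in $S$, and put $U_1=A_SD_1^{-1}A_S^\top$ and $U_2=B_SD_2^{-1}B_S^\top$. Then $0\preceq U_1\preceq I$ and $0\preceq U_2\prec\frac43I$. Forward substitution gives

$$C_SQ=(I-U_2)(I-U_1)C_S.$$

Since $C_S$ is injective, each eigenvalue of $Q$ is an eigenvalue of $(I-U_1)^{1/2}(I-U_2)(I-U_1)^{1/2}$. It therefore lies in $(-1/3,1]$, and it is nonnegative if $U_2\preceq I$. It differs from $1$ because $I-Q$ is invertible.

The eigenvalues of $M$ are the roots of $\zeta^2-2q\zeta+q$. For $q\in[0,1)$ both roots have modulus $\sqrt q$. For $q\in(-1/3,0)$ the larger modulus is $|q|+\sqrt{q^2+|q|}<1$.

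For L-ALM, $Q=I-G_{SS}/\|C\|^2$. For R-ADMM, $Q$ is block triangular with diagonal blocks $0$ and

$$(B_S^\top B_S)^{-1}B_S^\top A_S(A_S^\top A_S)^{-1}A_S^\top B_S.$$

The nonzero eigenvalues of this matrix are the nonzero squared cosines of the principal angles. □

The next lemma says that a nonnegative sequence obeying a linear relation can decay only at a rate supplied by a positive real root. This principle is familiar from Pringsheim's theorem and from oscillation theory [11]. We need a version for underdetermined systems.

**Lemma A.2.** *Let $F(z)=\sum_{l=0}^dF_lz^l$ be a real, possibly rectangular, matrix polynomial, with $d\ge1$. Let $(a^k)_{k\ge0}$ be a bounded sequence of nonnegative vectors such that*

$$\sum_{l=0}^dF_la^{k-l}=0\qquad(k\ge d).$$

*Let $z_0\in(1,\infty]$, and suppose that $F(z)v\ne0$ for all $z\in[1,z_0)$ and all nonzero $v\ge0$. Then $\limsup\|a^k\|^{1/k}\le1/z_0$. If $z_0=\infty$, then $a^k=0$ for all large $k$.*

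*Proof.* The function $\phi(z)=\min\{\|F(z)v\|:v\ge0,\ \|v\|_1=1\}$ is continuous, and it is positive on $[1,z_0)$. Let $R\ge1$ be the radius of convergence of $\sum z^ka^k$.

For $0<z<R$ and $K\ge d$, multiply the relation by $z^k$ and sum over $k\ge K$:

$$F(z)\sum_{k\ge K}z^ka^k=-\sum_{l=1}^dF_lz^l\sum_{k=K-l}^{K-1}z^ka^k.$$

The $\ell_1$-norm is additive on nonnegative vectors. Hence, with $c$ depending only on $F$,

$$\phi(z)\sum_{k\ge K}z^k\|a^k\|_1\le c(1+z)^d\sum_{k=K-d}^{K-1}z^k\|a^k\|_1.\tag{A.1}$$

Suppose that $R<z_0$, and let $z\uparrow R$. The tails $\theta_K=\sum_{k\ge K}R^k\|a^k\|_1$ are then finite and satisfy $\theta_K\le c'(\theta_{K-d}-\theta_K)$, with $c'$ independent of $K$. So they decay geometrically, which contradicts the definition of $R$. Thus $R\ge z_0$.

Now let $z_0=\infty$. The function $1/\phi$ is semialgebraic on $[1,\infty)$, so it is bounded by a power of $z$ for large $z$ [3, Section 2.6]. By (A.1), the series $\sum z^k\|a^k\|_1$ grows at most polynomially as $z\to+\infty$. Its coefficients are nonnegative, so only finitely many are nonzero. □

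We apply this to the polynomial associated with (3.1):

$$P(z)=(1-z)^2N+(2z-z^2)G.$$

**Lemma A.3.** *Let $T=\{j:|c_j^\top\lambda|=1\}$ for a multiplier $\lambda$. Put $z_0=\infty$ in the cases of Theorem 3.1(iii), and $z_0=3$ otherwise. For each $z\in[1,z_0)$ there is a positive diagonal matrix $W$ such that $v^\top WP(z)v>0$ for every $v$ supported in $T$ with $Cv\neq0$.*

*Proof.* Write $v=(x,y)$ and $\omega=(z-1)^2$, so that $P(z)=\omega N+(1-\omega)G$. We have

$$x^\top D_1x\ge\|Ax\|^2,\qquad y^\top D_2y\ge(1-\chi)\|By\|^2,$$

where $\chi=0$ if $z_0=\infty$, and $\chi=1/4$ otherwise. In both cases $\chi\omega<1$.

Take $W=\operatorname{diag}(I,wI)$ with $w=\max\{1,\omega-1\}$. Then

$$v^\top WP(z)v\ge\|Ax\|^2+(1-\omega+w)\langle Ax,By\rangle+w(1-\chi\omega)\|By\|^2.$$

For $\omega=0$, the right side is $\|Cv\|^2$. For $0<\omega\le2$, it is positive definite in $(Ax,By)$, since $(1-\omega/2)^2<1-\omega/4$. For $\omega>2$, the cross term vanishes and both remaining coefficients are positive. □

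*Proof of Theorem 3.1(ii) and (iii).* By (2.3), $\xi^k\to\xi^\infty=C^\top\lambda^\infty$. Let $T=\{j:|\xi_j^\infty|=1\}$ and $J=T\setminus S$. After changing the signs of some columns, we may assume that $\xi_j^\infty=1$ on $T$. Put

$$\mu^k=(\xi^\infty-\xi^k)/\beta,\qquad\mathscr K=\{v:v_J\ge0,\ v_j=0\text{ for }j\notin T\}.$$

For large $k$ we have $u_S^k>0$, $\xi_J^k>0$, and $|\xi^k_j|<1$ outside $T$. Since $\xi^k\in\partial\|u^k\|_1$, there is $k_0$ such that

$$e^k\in\mathscr K,\qquad\mu_S^k=0,\qquad\mu_J^k\ge0\qquad(k\ge k_0).\tag{A.2}$$

If $J$ is empty, both claims follow from (3.2). Assume that it is not.

*Step 1: the errors can be summed.* Suppose that $v\in\mathscr K$ and $Cv=0$. For small $h>0$, the vector $u^*+hv$ is feasible, nonnegative and supported in $T$. Its $\ell_1$-norm is $\langle\xi^\infty,u^*+hv\rangle=\|u^*\|_1$, so uniqueness gives $v=0$. By compactness, $\|Cv\|\ge c\|v\|$ on $\mathscr K$ for some $c>0$.

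The multiplier update gives

$$\beta C\sum_{l=k_0+1}^Ke^l=\lambda^{k_0}-\lambda^K.$$

These partial sums lie in $\mathscr K$, so they are bounded. Hence the nonnegative series $\sum e_J^l$ converges. Since $\lambda^K$ converges and $C_S$ is injective, $\sum e_S^l$ converges too. For $k\ge k_0$ we may thus define

$$p^k=\sum_{l>k}e^l\in\mathscr K.$$

Then $\lambda^k-\lambda^\infty=\beta Cp^k$ and $e^{k+1}=p^k-p^{k+1}$. Substitution in (2.3) yields

$$N(p^{k+1}-2p^k+p^{k-1})+G(2p^k-p^{k-1})+\mu^{k+1}=0\qquad(k>k_0).$$

With the shift $(Zp)^k=p^{k-1}$, this says that $P(Z)p+\mu=0$ at all large indices.

*Step 2: elimination of the support.* Let $\Delta(z)=\det P_{SS}(z)$. Because $\mu_S=0$, the rows $S$ give

$$\Delta(Z)p_S=-\big(\operatorname{adj}(P_{SS})P_{SJ}\big)(Z)\,p_J.$$

Applying $\Delta(Z)$ to the rows $J$, we obtain, at all large indices,

$$F(Z)\begin{pmatrix}p_J\\\mu_J\end{pmatrix}=0,\qquad F=\Big(\Delta P_{JJ}-P_{JS}\operatorname{adj}(P_{SS})P_{SJ},\ \ \Delta I\Big).$$

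*Step 3: $F$ has no nonnegative null vector.* Let $z\in[1,z_0)$. Lemma A.3, applied to vectors supported in $S$, shows that $\Delta(z)\ne0$. Suppose that $F(z)(v_J,\bar\mu)=0$ with $v_J,\bar\mu\ge0$. Extend $v_J$ to $v\in\mathscr K$ by setting $v_S=-P_{SS}(z)^{-1}P_{SJ}(z)v_J$. Then $(P(z)v)_S=0$ and $(P(z)v)_J=-\bar\mu$, so

$$v^\top WP(z)v=-v_J^\top W_{JJ}\bar\mu\le0.$$

Lemma A.3 forces $Cv=0$. Step 1 then gives $v=0$, and hence $\bar\mu=0$.

*Step 4: conclusion.* Lemma A.2 applies to a tail of the nonnegative sequence $(p_J^k,\mu_J^k)$. If $z_0=\infty$, then $e_J^k=0$ for all large $k$. Together with (A.2) and (3.2), this proves (iii).

If $z_0=3$, then $\limsup\|e_J^k\|^{1/k}\le1/3$. The rows $S$ of (3.1) give (3.2) with an added term that is linear in $e_J^{k-1},e_J^k,e_J^{k+1}$. Variation of constants proves (ii). □

*Proof of Theorem 3.1(i).* Take $\lambda^*$ as in Section 2.2. Define an auxiliary iteration by requiring that $u^{k+1}$ vanish outside $S$ and that $\xi_S^{k+1}=\operatorname{sign}(u_S^*)$, with the usual multiplier update. Since $N_{SS}$ is invertible, this is an affine iteration, and it fixes $(u^*,\lambda^*)$.

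It satisfies (3.2) for $k\ge2$. As $r_\star<1$, both $\sum\|e^k\|$ and $\sup\|\lambda^k-\lambda^*\|$ are bounded by a constant times the initial error. For a small initial error, the signs on $S$ therefore remain correct, and $|\xi_j^k|<1$ outside $S$.

So the auxiliary iterates satisfy (2.3) and solve the subproblems. These solutions are unique. For R-ADMM, this is because all minimizers of a subproblem have the same image under its block, hence the same subgradient, and hence support in $S$. Thus the auxiliary iterates are the actual ones.

If $u^0$ is supported in $S$, then (3.2) also holds for $k=1$, and

$$N_{SS}(e_S^1-e_S^0)=C_S^\top(\lambda^0-\lambda^*)/\beta-G_{SS}e_S^0.$$

Since $C_S^\top$ is onto, every small pair $(e_S^1,e_S^0)$ occurs. Some nearby starting point therefore has factor $r_\star$. If $r_\star>0$, the initial errors for which the auxiliary iteration has a smaller factor form a proper linear subspace, which has measure zero. □

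*Proof of Theorem 3.2.* Let $\Omega$ be the set of matrices $C$ for which the largest singular value of each block is positive and simple. This set is open and has full measure, and $\eta_1,\eta_2$ are real analytic on it. It is also connected: one can shrink the remaining singular values to zero, and the rank-one matrices with $m\ge2$ rows form a connected set.

Let $\pi=(\pi^1,\dots,\pi^K)$, with $K\ge2$, be a list of vectors in $\{-1,0,1\}^n$ such that $\pi^{K-1}=\pi^K=\operatorname{sign}(u^*)$. Run (2.1) formally, replacing $\operatorname{shrink}(v_j,h)$ in the computation of $u_j^k$ by $|\pi_j^k|(v_j-\pi_j^kh)$. Let $v_\pi=(e_S^K,e_S^{K-1})$ be the resulting vector. Then

$$\Psi_\pi(C)=\det\big(v_\pi,Mv_\pi,\dots,M^{2s-1}v_\pi\big)$$

is real analytic on $\Omega$.

We show that $\Psi_\pi$ is not identically zero. Choose orthonormal vectors $f_1,\dots,f_{s+2}$. Let one column of $A$ outside $S$ be $f_{s+1}$, and one column of $B$ outside $S$ be $f_{s+2}$. Let the columns in $S$ be $\epsilon_if_i$, with $\epsilon_i$ small, and let all other columns vanish. This matrix lies in $\Omega$, and its step sizes are $\tau_1,\tau_2$.

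Write $\eta_{(i)}$ for the step size of the block containing $i\in S$. When all $\epsilon_i$ vanish,

$$e_i^K-e_i^{K-1}=-\pi_i^K\eta_{(i)}/\beta\ne0.$$

Hence $(e_i^K,e_i^{K-1})\ne0$ for small $\epsilon_i$. Choose these so that the numbers $q_i=1-\eta_{(i)}\epsilon_i^2$ are distinct and lie in $(0,1)$. Then $M$ is a direct sum of real $2\times2$ matrices with nonreal eigenvalues and pairwise disjoint spectra. The real vector $v_\pi$ has a nonzero component in each summand, so it is cyclic for $M$. Thus $\Psi_\pi\ne0$ at this matrix.

The zero set of each $\Psi_\pi$ is therefore null, and there are countably many lists $\pi$. Take $C\in\Omega$ outside all these sets and satisfying the hypotheses. By Theorem 3.1(iii), the actual run follows some list $\pi$ and keeps the signs of $u^*$ afterwards. Since $v_\pi$ is cyclic,

$$\|M^k\|\le c\max_{0\le l<2s}\|M^{k+l}v_\pi\|$$

for a constant $c$. Gelfand's formula gives $r=r_\star$. The proof for L-ALM is the same with one block. □

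## APPENDIX B. PROOFS OF THE RESULTS IN SECTION 4

We begin with two deterministic estimates. The symmetrization in the first is the classical device for two-cyclic matrices [20].

**Lemma B.1.** *Consider LR-ADMM with $C_S$ injective, and put $\delta=1-r_\star^2$. Every $v=(x,y)\in\mathbb R^S$ satisfies*

$$\delta\Big(\|A\|^2\|x\|^2+\tfrac34\|B\|^2\|y\|^2\Big)\le\|C_Sv\|^2-2(1-r_\star)\langle A_Sx,B_Sy\rangle.\tag{B.1}$$

*If $\eta_2\|B_S\|^2\le1$, then*

$$\frac1\delta\le\frac{\max\{1/\eta_1,1/\eta_2\}}{\sigma_{\min}^2(C_S)}+\frac14.$$

*Proof.* For $c>0$, the matrix $G_{SS}-(1-c^2)N_{SS}=N_{SS}(c^2I-Q)$ is diagonally similar to

$$H_c=\begin{pmatrix}A_S^\top A_S-\frac{1-c^2}{\eta_1}I&cA_S^\top B_S\\cB_S^\top A_S&B_S^\top B_S-\frac{1-c^2}{\eta_2}I\end{pmatrix}.$$

By Lemma A.1, $H_c$ is nonsingular for $r_\star<c\le1$. Since $H_1=G_{SS}\succ0$, continuity gives $H_{r_\star}\succeq0$. Together with (2.2), this implies (B.1).

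Under the additional hypothesis, $r_\star^2$ is an eigenvalue of $Q$. So $G_{SS}v=\delta N_{SS}v$ for some real $v\neq0$, and

$$\|C_Sv\|^2/\delta=\|x\|^2/\eta_1+\|y\|^2/\eta_2+\langle A_Sx,B_Sy\rangle.$$

The last term is at most $\|C_Sv\|^2/4$, which proves the second estimate. □

We use three published facts about random matrices. All limits are in probability.

**(R1)** Let an $m\times k$ matrix have independent $\mathcal N(0,1/m)$ entries, with $k/m\to a>0$. Its nonzero singular values have a limiting distribution with support $[\,|1-\sqrt a|,1+\sqrt a\,]$, and the extreme ones converge to the endpoints [1]. Its norm exceeds $1+\sqrt{k/m}+h$ with probability at most $e^{-mh^2/2}$ [7].

**(R2)** Take two independent uniformly distributed subspaces of $\mathbb R^m$ whose relative dimensions tend to $a_1,a_2>0$, with $a_1+a_2<1$. The cosines of their principal angles have a limiting distribution whose support has upper endpoint $\sqrt{a_1(1-a_2)}+\sqrt{a_2(1-a_1)}$. The largest cosine converges to this endpoint [13, 17].

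**(R3)** Let $X$ have independent $\mathcal N(0,1/p)$ entries, or be Haar distributed on $SO(p)$. If $f$ is $K$-Lipschitz in the Frobenius norm, then $\mathbb P(|f(X)-\mathbb Ef(X)|>\varepsilon)\le2e^{-cp\varepsilon^2/K^2}$, with $c>0$ absolute [7, 16].

The concentration of a single singular value is too weak for a union bound over all partitions. We therefore average over $d=\lceil\sqrt m\rceil$ singular values near the edge. We condition on $S$ throughout.

**Lemma B.2.** *For every $\varepsilon>0$, the following hold w.h.p.*

(a) *Every nonempty index set $T$ satisfies $\|C_T\|\ge1+\sqrt{|T|/m}-\varepsilon$.*

(b) *Let $\Pi$ be $1/d$ times the spectral projector of $G_{SS}$ for its $d$ smallest eigenvalues. Then $|\operatorname{tr}(\Pi G_{SS})-\sigma^2|\le\varepsilon$. Moreover, every coordinate projector $E$ on $\mathbb R^S$, with $\hat t=\operatorname{tr}(E)/s$, satisfies*

$$|\operatorname{tr}(\Pi E)-\hat t|\le\varepsilon,\qquad\big|\operatorname{tr}\big(\Pi EG_{SS}(I-E)\big)+\hat t(1-\hat t)(1-\sigma^2)\big|\le\varepsilon.$$

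*Proof.* (a) Fix a small $h>0$, and consider the finitely many sizes $\lfloor jhm\rfloor\le n$ with $j\ge1$. For $T$ of such a size, the average of the $d$ largest singular values of $C_T$ tends to $1+\sqrt{jh}$, by (R1).

This average is $d^{-1/2}$-Lipschitz in the Frobenius norm. By (R3), a fixed deviation has probability at most $2e^{-c'md}$. Since $2^ne^{-c'md}\to0$, the estimate holds for all these sets simultaneously.

Any set of size at least $hm$ contains one of them with at most $hm+1$ indices removed. For smaller sets, use $\min_j\|c_j\|\to1$. Taking $h$ small proves (a).

(b) The first claim follows from (R1). Conditionally on its eigenvalues, $G_{SS}$ is distributed as $O\Lambda O^\top$ with $O$ Haar on $SO(s)$, and $\Pi=O\Pi_0O^\top$ for a fixed $\Pi_0$. The moment formulas for $O$ give $\mathbb E\Pi_{ii}=1/s$ and

$$\mathbb E[\Pi_{ij}G_{ij}]=\frac{s\operatorname{tr}(\Pi G_{SS})-\operatorname{tr}G_{SS}}{s(s-1)(s+2)}\qquad(i\ne j).$$

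Since $\operatorname{tr}(G_{SS})/s\to1$, the conditional means of the two traces are $\hat t$ and $-\hat t(1-\hat t)(1-\sigma^2)+o(1)$, uniformly in $E$.

W.h.p. $\|\Lambda\|\le4$. Both traces are then $\mathscr O(d^{-1/2})$-Lipschitz functions of $O$. Indeed, if $O$ changes by $h$ in Frobenius norm, then $G_{SS}$ changes by at most $8h$ in that norm, while $\|\Pi\|_F=d^{-1/2}$. The change in $\Pi$ has rank at most $2d$ and Frobenius norm at most $2h/d$, so its trace norm is $\mathscr O(hd^{-1/2})$. Now (R3) and a union bound over the $2^s$ projectors prove (b). □

*Proof of Corollary 4.1.* Almost surely, every square matrix formed by $m+1$ columns of $C$ and an extra row of signs is nonsingular. Hence every set $\{j:|c_j^\top\lambda|=1\}$ has at most $m$ elements. By (R1) and $\binom nm\le(en/m)^m$,

$$\max_{|T|\le m}\|C_T\|\le2+\sqrt{2\log(e\nu)}+o(1).$$

For $n_2\ge n/2$, Lemma B.2(a) gives $\|B\|\ge1+\sqrt{\nu/2}-o(1)$. Also,

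$$2+\sqrt{2\log(e\nu)}<\tfrac{\sqrt3}2\big(1+\sqrt{\nu/2}\big)\qquad(\nu\ge50).$$

At $\nu=50$ the two sides are $5.13\ldots$ and $5.19\ldots$, and the right side has the larger derivative afterwards.

Thus w.h.p. $\eta_2\|B_T\|^2\le1$ for all these partitions and all $|T|\le m$, so (H) holds. It holds trivially when $\tau_2\le1$. Now apply Theorem 3.2 to each of the finitely many partitions. □

*Proof of Theorem 4.1.* Put $\delta=1-r_\star^2$ and $\delta_0=1-r_0^2$.

(i) Average (B.1) over the $d$ eigenvectors that define $\Pi$. By Lemma B.2, uniformly over partitions and step sizes,

$$\delta\ell\le\sigma^2+2(1-r_\star)\hat t(1-\hat t)(1-\sigma^2)+o(1).$$

Since $\hat t(1-\hat t)\le1/4$ and $1-r_\star=\delta/(1+r_\star)$, this gives (4.1).

(ii) Suppose that $\ell\ge L/\kappa+h-o(1)$ for constants $\kappa\ge2$ and $h>1-1/\kappa$. We claim that $\Sigma<\kappa$ w.h.p. Since $h>1/2$, we have $h-(1-\sigma^2)/2\ge h\sigma^2$. Hence (4.1) and $\delta_0\to\sigma^2/L$ give

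$$\frac1\delta\ge\frac1{\kappa\delta_0}+h-o(1).$$

So w.h.p. $1/\delta-1>(1/\delta_0-1)/\kappa$. By Bernoulli's inequality,

$$r_\star^{-2}<1+\kappa(r_0^{-2}-1)\le r_0^{-2\kappa},$$

which proves the claim.

For $\hat t=t$, expanding $\ell$ gives

$$\begin{aligned}\ell&=\big[t+\tfrac34(1-t)\big]+2\sqrt\nu\,\big[t^{3/2}+\tfrac34(1-t)^{3/2}\big]+\nu\big[t^2+\tfrac34(1-t)^2\big]\\&\ge\tfrac34+\tfrac65\sqrt\nu+\tfrac37\nu\ \ge\ \tfrac37L+\tfrac{93}{140}.\end{aligned}\tag{B.2}$$

The three brackets are minimized at $t=0$, $9/25$ and $3/7$, respectively, and the last step uses $\nu\ge1$. For a support-blind rule, (B.2) holds up to $o(1)$. Since $93/140>4/7$, the claim applies with $\kappa=7/3$.

For $t=1/2$ we have $\ell=\frac{3+\hat t}8(\sqrt2+\sqrt\nu)^2$ and $(\sqrt2+\sqrt\nu)^2\ge L+9/5$. If $\hat t\to1/2$, use $(\kappa,h)=(16/7,63/80)$. For arbitrary $\hat t$, use $(\kappa,h)=(8/3,27/40)$.

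(iii) The stated partition has $n_2\ge n/2$. The proof of Corollary 4.1 therefore gives $\eta_2\|B_S\|^2\le1$ w.h.p. By (R1),

$$\max\{1/\eta_1,1/\eta_2\}\to L_\tau:=\big(1+\sqrt{\nu/(1+\tau)}\big)^2.$$

Lemma B.1 yields $\delta\ge\sigma^2/(L_\tau+1/4)-o(1)$. Using $a\le-\log(1-a)\le a/(1-a)$, we obtain

$$\Sigma\ge\frac{\delta(1-\delta_0)}{\delta_0}\ge\frac{L-1}{L_\tau+1/4}-o(1)=1+\tau-\mathscr O(\nu^{-1/2})-o(1).$$

Conversely, (4.1) gives $\delta\le\sigma^2/(\ell-1/2)+o(1)$, and hence

$$\Sigma\le\frac{\delta}{(1-\delta)\delta_0}\le\frac L{\ell-3/2}+o(1).$$

For a support-blind rule, $\ell\ge\nu\big(t^2+\frac34(1-t)^2\big)-o(1)$ by (B.2). This gives the upper bound. The implied constants are independent of $\alpha$, $t$ and $\tau$. □

*Proof of Theorem 4.2.* Two fixed disjoint sets of Gaussian columns span independent uniformly distributed subspaces. Lemma A.1 and (R2) give the limit for a partition independent of $C$.

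For the uniform bound, fix a small $h>0$. Consider disjoint sets $S_1,S_2\subset S$ whose sizes have the form $\lfloor jhm\rfloor$ with $j\ge1$. The cosines of the angles between their spans are distributed as the singular values of an $|S_1|\times|S_2|$ corner of a Haar matrix in $SO(m)$.

The average of the $d$ largest cosines is a $d^{-1/2}$-Lipschitz function of that matrix, and it converges to the endpoint in (R2). By (R3), this convergence holds simultaneously for the at most $3^s$ pairs $(S_1,S_2)$. The largest cosine cannot decrease when the sets are enlarged. Taking $h$ small and using continuity of the endpoint proves the uniform bound.

Finally, put $a_1=t\alpha$ and $a_2=(1-t)\alpha$. The Cauchy–Schwarz inequality gives

$$g(t)^2\le(a_1+a_2)(2-a_1-a_2)=\alpha(2-\alpha).$$

Equality holds exactly when $a_1(1-a_1)=a_2(1-a_2)$. Since $a_1+a_2<1$, this means $t=1/2$. □

## REFERENCES

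[1] Z. Bai, J. Silverstein, Spectral Analysis of Large Dimensional Random Matrices, 2nd ed., Springer, New York, 2010.

[2] H. Bauschke, J. Bello Cruz, T. Nghia, H. Phan, X. Wang, The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle, J. Approx. Theory 185 (2014), 63–79.

[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[4] D. Boley, Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs, SIAM J. Optim. 23 (2013), 2183–2207.

[5] L. Chen, D. Sun, K.-C. Toh, A note on the convergence of ADMM for linearly constrained convex optimization problems, Comput. Optim. Appl. 66 (2017), 327–343.

[6] S. Chen, D. Donoho, M. Saunders, Atomic decomposition by basis pursuit, SIAM Rev. 43 (2001), 129–159.

[7] K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, 317–366.

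[8] L. Demanet, X. Zhang, Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit, Math. Comp. 85 (2016), 209–238. Section numbers refer to arXiv:1301.0542.

[9] D. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc. 22 (2009), 1–53.

[10] J. Fadili, J. Malick, G. Peyré, Sensitivity analysis for mirror-stratifiable convex functions, SIAM J. Optim. 28 (2018), 2975–3000.

[11] I. Győri, G. Ladas, Oscillation Theory of Delay Differential Equations with Applications, Clarendon Press, Oxford, 1991.

[12] B. He, F. Ma, X. Yuan, Optimally linearizing the alternating direction method of multipliers for convex programming, Comput. Optim. Appl. 75 (2020), 361–388. This is the source of the constant $4/3$ in (2.2).

[13] I. Johnstone, Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence, Ann. Statist. 36 (2008), 2638–2716.

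[14] J. Liang, J. Fadili, G. Peyré, Local convergence properties of Douglas–Rachford and alternating direction method of multipliers, J. Optim. Theory Appl. 172 (2017), 874–913.

[15] H. Lu, J. Yang, On the geometry and refined rate of primal-dual hybrid gradient for linear programming, arXiv:2307.03664.

[16] E. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, Cambridge, 2019.

[17] K. Wachter, The limiting empirical measure of multiple discriminant ratios, Ann. Statist. 8 (1980), 937–957.

[18] X. Wang, M. Hong, S. Ma, Z.-Q. Luo, Solving multiple-block separable convex minimization problems using two-block alternating direction method of multipliers, arXiv:1308.5294.

[19] Y. Wu, K. Wang, H. He, Solving basis pursuit revisited: when ADMM meets the inherent separable structure, J. Appl. Numer. Optim. 7 (2025), 1–28.

[20] D. Young, Iterative Solution of Large Linear Systems, Academic Press, New York, 1971.

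[21] H. Zhang, W. Yin, L. Cheng, Necessary and sufficient conditions of solution uniqueness in 1-norm minimization, J. Optim. Theory Appl. 164 (2015), 109–122.
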